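\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,framed}
\usepackage[round]{natbib}
\usepackage[colorlinks,allcolors=blue]{hyperref}
\allowdisplaybreaks

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}

\newcommand{\calX}{\mathcal{X}}
\newcommand{\calY}{\mathcal{Y}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calQ}{\mathcal{Q}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\mk}{\mathfrak{m}_k}
\newcommand{\KL}{\mathrm{d}_{\mathrm{KL}}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\kcut}{\textsf{$k$-cut}}
\newcommand{\ksga}{\textsf{$k$-SGA}}
\DeclareMathOperator{\tr}{tr}

\title{\bf Beyond Acceleration for Entropic Optimal Transport:\\ A Cubic Rate for the Squared Maximum Mean Discrepancy}
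\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how quickly the marginal constraint in entropic optimal transport can be met by methods that preserve the form of the optimal coupling. For a kernel bounded by $c_k$, Srinivasan and Jiang showed that $N$ steps of kernelised semi-dual gradient ascent reduce the squared maximum mean discrepancy of the marginal to $O(\max\{c_k,1\}D/N)$, where $D$ is the KL divergence of the optimal coupling from the initialisation. Under the same hypotheses, we give a deterministic, parameter-free method that achieves $O(c_kD(1+D)/N^3)$ with $N$ evaluations of the marginal. This is faster than the $1/N^2$ rate supplied by acceleration for smooth concave functions, and it involves no dimension, logarithmic factor or bound on the cost. For $D\le1$ we prove a matching lower bound for all deterministic methods that ignore the labelling of the points. We also obtain rates for unbounded kernels under a moment condition, and a $1/N^5$ rate when the optimal potential is bounded.
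\end{abstract}

\section{Introduction}

Let $\mu$ and $\nu$ be probability distributions over Borel sets $\calX,\calY\subseteq\bbR^d$, and let $\Pi(\mu,\nu)$ be the set of their couplings. For a measurable cost $c:\calX\times\calY\to\bbR$ and $\varepsilon>0$, the entropic optimal transport (eOT) problem is
\begin{equation}\label{eq:eot}
\inf_{\pi\in\Pi(\mu,\nu)}\iint c\,\rmd\pi+\varepsilon\cdot\KL(\pi\|\mu\otimes\nu).
\end{equation}
Its solution $\pi^\star$ is usually computed with the Sinkhorn algorithm \citep{sk67,cuturi13}. This algorithm maintains a joint distribution that has the same factorised form as $\pi^\star$ and the correct $\calX$-marginal, and it drives the $\calY$-marginal towards $\nu$.

Reading the algorithm as mirror descent gives a $1/N$ rate for the marginal error in which the problem enters only through $\KL(\pi^\star\|\pi^0)$, where $\pi^0$ is the initialisation \citep{leger21,akl22}. \citet{sj26} developed this reading into a family of methods. Their main guarantee is a $1/N$ rate of the same kind for the squared maximum mean discrepancy (MMD) of any bounded kernel. They leave open whether the minimisation of the MMD can be accelerated while preserving the factorised form, and whether the kernel has to be bounded.

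\paragraph{Summary of contributions}
We address both questions, and find that the optimal exponent is larger than the one that acceleration suggests.
\begin{itemize}
\item In Sections~\ref{sec:method} and~\ref{sec:rates} we design a method, \kcut, for which the squared MMD decays as $1/N^3$ under the hypotheses of \citet[Thm.~1]{sj26} (Theorem~\ref{thm:main}).
\item We show that no deterministic method which treats the points of $\calY$ symmetrically has a better exponent. When $\KL(\pi^\star\|\pi^0)\le1$, the bounds agree up to a universal constant (Theorem~\ref{thm:lower}).
\item In Section~\ref{sec:ext} we obtain the rate $N^{-3(1-1/q)}$ for unbounded kernels with $\sqrt{k(y,y)}\in L^q(\nu)$, and the rate $B^2/N^5$ when the optimal potential is within $B$ of the initial one (Theorems~\ref{thm:unbounded} and~\ref{thm:five}).
\end{itemize}
The gain comes from a structural property of the semi-dual. The sum of the singular values of any collection of its kernelised gradients is controlled by the ascent that Sinkhorn-type steps would achieve at those points (Lemma~\ref{lem:nuclear}). Hence either such steps make progress, or the gradients are close to a low-dimensional space, where cutting planes are effective.

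\section{Background}

\paragraph{Notation}
We mostly follow \citet{sj26}. We write $\calP(\calY)$ for the probability measures over $\calY$, $\pi_\calY$ for the $\calY$-marginal of $\pi$, and $\langle h,\chi\rangle=\int h\,\rmd\chi$. A measurable positive-definite kernel $k$ on $\calY$ has reproducing kernel Hilbert space $\calH_k$, with inner product $\langle\cdot,\cdot\rangle_k$ and norm $\|\cdot\|_k$. Except in Section~\ref{sec:unbounded}, we assume $0<c_k:=\sup_yk(y,y)<\infty$, so that $|h(y)|\le\sqrt{c_k}\|h\|_k$ for $h\in\calH_k$. The mean function $\mk(\chi)=\int k(\cdot,y)\,\rmd\chi(y)$ of a finite signed measure satisfies $\langle h,\mk(\chi)\rangle_k=\langle h,\chi\rangle$. The MMD \citep{gretton06} and the associated loss are
\[
\MMD_k(\rho,\xi)=\|\mk(\rho-\xi)\|_k,\qquad \calL_k(\rho;\xi)=\tfrac12\MMD_k(\rho,\xi)^2 .
\]
The letter $C$ denotes universal constants.

\subsection{The semi-dual approach to the eOT problem}

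For a potential $\phi$ on $\calY$, let
\[
\phi^+(x)=\log\int e^{\phi(y)-c(x,y)/\varepsilon}\,\rmd\nu(y),\qquad
\rmd\pi(\phi,\phi^+)=e^{\phi(y)-\phi^+(x)-c(x,y)/\varepsilon}\,\rmd\mu(x)\,\rmd\nu(y).
\]
The $\calX$-marginal of $\pi(\phi,\phi^+)$ is $\mu$, and we abbreviate its $\calY$-marginal as $\rho(\phi)$. These joint distributions, for $\phi\in L^1(\nu)$ with $\phi^+$ finite $\mu$-almost everywhere, form the non-convex set $\calQ$. We fix one such potential $\phi^0$ and put $\pi^0=\pi(\phi^0,(\phi^0)^+)$.

An \emph{evaluation} at $\phi$ is the computation of $\phi^+$ and $\rho(\phi)$. It is the work of one Sinkhorn iteration, and it is the only access our methods have to the cost. As in \citet{sj26}, all operations are exact. The update
\begin{equation}\tag{\ksga}
\phi^{n+1}=\phi^n+\eta\cdot\mk\big(\nu-\rho(\phi^n)\big)
\end{equation}
uses one evaluation per step. For $\eta=\min\{1/(2c_k),1\}$, \citet[Thm.~1]{sj26} prove
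\begin{equation}\label{eq:sj}
\calL_k(\rho(\phi^N);\nu)\le\frac{\max\{2c_k,1\}}{N}\cdot\KL(\pi^\star\|\pi^0).
\end{equation}

\subsection{Related work}

Write $D=\KL(\pi^\star\|\pi^0)$. By Pinsker's inequality, the analysis of the Sinkhorn algorithm by \citet{leger21} gives $\calL_k=O(c_kD/N)$; see \citet{awr17} for finite spaces. A stronger benchmark follows from general theory. The semi-dual is concave and $c_k$-smooth along $\calH_k$, and the norm of its gradient is the MMD, so the method of \citet{kf21} gives $O(c_kD/N^2)$. That order cannot be improved using smoothness and concavity alone \citep{cdhs21}. We know of no faster guarantee that depends only on $c_k$ and $D$.

Other rates use more information about the problem. \citet{gn22} obtain $1/N^2$ for the KL divergence between the Sinkhorn marginals and their targets, under conditions on the growth of the cost and the tails of the marginals. On finite spaces, \citet{wang26} obtains $1/N$ in total variation with instance-dependent constants, and \citet{he26} obtains a linear rate governed by a spectral gap. The momentum variant of \citet{cx26} has a global $1/N^2$ estimate when its restarts are controlled. Also on finite spaces, \citet[Thm.~4.12]{alow17} reach a semi-dual gap of order $B^2/N^2$ and a $\chi^2$ marginal error of order $B^2/N^3$ for large enough $N$, where $B$ bounds the optimal potential. Such a $B$ is not controlled by $D$, and need not exist on general spaces. When it is available, our rate for the squared MMD is $B^2/N^5$.

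Our design borrows several ideas. Splitting the semi-dual gradient into a part controlled in $L^2$ and a part controlled in $L^1$ appears in \citet{alow17}. Our inner loop follows accelerated level methods \citep{lan15}, with a certify-or-improve structure as in \citet{zs25} and \citet{jtz26}. \citet{mbgm26} and \citet{loginov26} showed that level methods with suitably chosen centres can surpass the usual accelerated rate when the geometries of the domain and of the smoothness differ. Those results concern function values over a bounded domain, with smoothness in a fixed norm. Here no radius is given, the semi-dual is not uniformly smooth in $L^2(\nu)$, and the goal is a small gradient. Our centre is a regularised relative of the inscribed-ellipsoid and volumetric centres \citep{tke88,vaidya96}, and its guarantee resembles that of the second-order perceptron \citep{ccg05}. Finally, we tilt the objective by approximate supergradients. This is in the spirit of \citet{br65}, and it plays the role that accumulated regularisation has in \citet{loz23}.

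\section{A cutting-plane method for the eOT problem}\label{sec:method}

We first collect the properties of the semi-dual that we need, and then build a routine that shrinks its optimality gap by a constant factor. The statements in this section are proved in Appendix~\ref{app:method}.

\subsection{The semi-dual with a moving target}

All iterates lie in $\calA=\{\phi^0+h: h\text{ bounded and measurable}\}$, so their joint distributions lie in $\calQ$. We allow the target marginal to change during the algorithm. For $\xi\in\calP(\calY)$ and $\phi\in\calA$, define the semi-dual and its gap by
\[
J_\xi(\phi)=\langle\phi-\phi^0,\xi\rangle-\langle\phi^+-(\phi^0)^+,\mu\rangle,\qquad
\Delta_\xi(\phi)=\sup_{\calA}J_\xi-J_\xi(\phi).
\]
Both integrands are bounded. The definitions of $\phi^+$ and $\rho(\phi)$ do not depend on $\xi$.

\begin{lemma}\label{lem:basic}
For $\phi\in\calA$, $\xi\in\calP(\calY)$ and bounded measurable $h$,
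\begin{equation}\label{eq:basic}
\langle h,\xi\rangle-\langle e^h-1,\rho(\phi)\rangle\le J_\xi(\phi+h)-J_\xi(\phi)\le\langle h,\xi-\rho(\phi)\rangle .
\end{equation}
Moreover, $\Delta_\nu(\phi^0)\le\KL(\pi\|\pi^0)$ for every $\pi\in\Pi(\mu,\nu)$.
\end{lemma}

\subsection{Properties of a clipped Sinkhorn step}

For $\xi,\rho\in\calP(\calY)$, define
\[
r(\xi,\rho)=\frac{\rmd(\xi-\rho)}{\rmd(\xi+\rho)}\in[-1,1],\qquad
\tau(\xi,\rho)=\frac12\int r(\xi,\rho)^2\,\rmd(\xi+\rho).
\]
In terms of densities, $r=\tanh(\frac12\log\frac{\xi}{\rho})$, so $r$ is a damped and clipped Sinkhorn increment.

\begin{lemma}\label{lem:step}
Let $\phi\in\calA$, $r=r(\xi,\rho(\phi))$ and $\tau=\tau(\xi,\rho(\phi))$. Then
\[
J_\xi(\phi+r)\ge J_\xi(\phi)+\tau,\qquad \MMD_k(\rho(\phi),\xi)^2\le4c_k\tau\le4c_k\Delta_\xi(\phi).
\]
\end{lemma}

Thus the ascent $\tau$ controls the size of one kernelised gradient. The next lemma says that it also controls how a collection of them can spread out.

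\begin{lemma}\label{lem:nuclear}
Let $\xi,\rho_1,\dots,\rho_m\in\calP(\calY)$, $\tau_i=\tau(\xi,\rho_i)$ and $\omega_1,\dots,\omega_m\ge0$. The Gram matrix $\Gamma$ of the vectors $v_i=\omega_i\,\mk(\xi-\rho_i)\in\calH_k$ satisfies
\[
\tr\Gamma^{1/2}\le2\sqrt{c_k}\,\bigg\{\Big(2\sum_{i}\omega_i^2\tau_i\Big)^{1/2}+\sum_{i}\omega_i\tau_i\bigg\}.
\]
\end{lemma}

To see why this suggests a cubic rate, take $\omega_i=1$ and suppose that the total ascent $\sum_i\tau_i$ is bounded. Then $\tr\Gamma^{1/2}$ is bounded independently of $m$. If the $v_i$ were orthogonal, as in the conjugate gradient method, some convex combination of them would have squared norm $(\sum_i\|v_i\|_k^{-2})^{-1}\le(\tr\Gamma^{1/2})^2/m^3$. Our gradients are not orthogonal, and mixtures of elements of $\calQ$ need not lie in $\calQ$. Cutting planes deal with the first difficulty, and moving the target deals with the second.

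\subsection{From ascent steps to cutting planes}

Fix $\sigma>0$. A \emph{cut} is a pair $(v_i,z_i)$ of elements of $\calH_k$, and its slack at $z$ is $s_i(z)=\langle v_i,z-z_i\rangle_k$. Given $m$ cuts, let $P_m=\{z: s_i(z)>0\text{ for all }i\le m\}$. For $z\in P_m$ and $w\in[0,1]^m$, put
\begin{equation}\label{eq:Psi}
\Psi_m(z,w)=\frac{\|z\|_k^2}{\sigma^2}+\log\det\Big(I+\sigma^2\sum_{i\le m}w_i\frac{v_i\otimes v_i}{s_i(z)^2}\Big)-\sum_{i\le m}w_i ,
\end{equation}
where the determinant is taken on the span of the $v_i$. The \emph{centre} of the cuts is the minimiser of the convex function $\max_w\Psi_m(\cdot,w)$ over $P_m$.

\begin{lemma}\label{lem:centre}
If $P_m\neq\emptyset$, the centre exists, is unique, and lies in the span of the $v_i$. Suppose that $z_1=0$, that $z_{j+1}$ is the centre of the first $j$ cuts for $1\le j<m$, and that $u\in\calH_k$ satisfies $s_i(u)\ge1$ for all $i\le m$. Then, with $\Gamma$ the Gram matrix of $v_1,\dots,v_m$,
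\[
\frac m8\le\frac{\|u\|_k^2}{\sigma^2}+\log\det(I+\sigma^2\Gamma).
\]
\end{lemma}

The following routine takes a potential $\phi$, a target $\xi$, a guess $G>0$ for the gap, and a tolerance $\delta>0$. Its length is governed by
\[
\Lambda(G,\delta)=\min\bigg\{\Big(\frac{c_kG(1+G)}{\delta^2}\Big)^{1/3},\ \Big(\frac{c_kG}{\delta^2}\Big)^{1/2}\bigg\}.
\]

\begin{framed}
\noindent$\mathsf{phase}(\phi,\xi;G,\delta)$. Set $T=\lceil37\Lambda(G,\delta)\rceil$, $R=G/\delta$ and $\sigma=4R/\sqrt T$. Evaluate at $\phi$, and write $J=J_\xi-J_\xi(\phi)$. Start from $\overline\phi=\phi$, $L=0$, $z=0$, $m=0$, and repeat the following.
\begin{enumerate}
\item Evaluate at $\widehat\phi=(1-\frac1T)\overline\phi+\frac1T(\phi+z)$. Let $\rho=\rho(\widehat\phi)$, $r=r(\xi,\rho)$ and $\tau=\tau(\xi,\rho)$.
\item \emph{Ascent.} If $J(\widehat\phi)+\tau\ge L+\frac G{4T}$, set $\overline\phi\leftarrow\widehat\phi+r$ and $L\leftarrow L+\frac G{4T}$. At the $T$-th ascent, return $(\overline\phi,\xi)$.
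\item \emph{Cut.} If there was no ascent in this pass, increase $m$ by one and store $z_m=z$, $\rho_m=\rho$, $\tau_m=\tau$,
\[
g_m=\mk(\xi-\rho),\qquad b_m=J(\widehat\phi)+\langle\phi-\widehat\phi,\xi-\rho\rangle,\qquad v_m=\frac{g_m}{G/4+T\tau}.
\]
If some probability vector $\theta\in\bbR^m$ satisfies
\begin{equation}\label{eq:test}
\sum_i\theta_ib_i+R\,\Big\|\sum_i\theta_ig_i\Big\|_k\le\frac{3G}4,
\end{equation}
take the one of least Euclidean norm and return $(\phi,\sum_i\theta_i\rho_i)$. Otherwise, set $z$ to the centre of the cuts $(v_i,z_i)_{i\le m}$.
\end{enumerate}
\end{framed}

A phase therefore ends either by improving the potential or by moving the target. Both outcomes shrink the gap.

\begin{proposition}\label{prop:phase}
For all $\phi\in\calA$, $\xi\in\calP(\calY)$ and $G,\delta>0$, the routine $\mathsf{phase}(\phi,\xi;G,\delta)$ is well defined and stops within $2T$ evaluations. Its output $(\phi',\xi')\in\calA\times\calP(\calY)$ satisfies $\MMD_k(\xi',\xi)\le\delta$. If $\Delta_\xi(\phi)\le G$, then $\Delta_{\xi'}(\phi')\le3G/4$.
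\end{proposition}

\section{Non-asymptotic rates}\label{sec:rates}

\subsection{The method and its guarantee}

We chain phases together, letting the tolerances decay slowly enough that the phases become geometrically shorter.

\begin{framed}
\noindent$\mathsf{round}(G,\delta)$. Put $G_j=(\frac34)^jG$ and $\delta_j=(\frac{19}{20})^j\frac\delta{40}$. Start from $(\phi,\xi)=(\phi^0,\nu)$. For $j=0,1,\dots$, as long as $16c_kG_j>\delta^2$, set $(\phi,\xi)\leftarrow\mathsf{phase}(\phi,\xi;G_j,\delta_j)$. Return $\phi$.

\medskip\noindent\kcut. Evaluate at $\phi^0$, accept $\phi^0$, and let $d_0=\MMD_k(\rho(\phi^0),\nu)$. Stop if $d_0=0$. Otherwise set $G=d_0^2/(4c_k)$ and $\delta=d_0/2$, and repeat the following. Compute $\phi=\mathsf{round}(G,\delta)$ and evaluate at $\phi$. If $\MMD_k(\rho(\phi),\nu)\le\delta$, accept $\phi$ and halve $\delta$. If not, double $G$.
\end{framed}

\begin{theorem}\label{thm:main}
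Let $k$ be a bounded positive-definite kernel and suppose $D=\KL(\pi^\star\|\pi^0)<\infty$. Let $\phi^N$ be the last potential accepted by \emph{\kcut} within $N$ evaluations, and let $\pi^N=\pi(\phi^N,(\phi^N)^+)\in\calQ$. Then for every $N\ge1$,
\[
\calL_k(\pi^N_\calY;\nu)\le C\cdot c_k\cdot\min\Big\{\frac{D(1+D)}{N^3},\ \frac D{N^2}\Big\}.
\]
The same bound holds with $D$ replaced by $\Delta_\nu(\phi^0)$.
\end{theorem}

The proof is given in Appendix~\ref{app:main}. The method needs to know neither $D$ nor $N$. Up to the constant $C$, the bound improves on \eqref{eq:sj} by a factor of $\max\{N,N^2/(1+D)\}$.

The theorem counts evaluations. A cut also requires one mean function, at most $N$ inner products, and two convex programs in at most $N$ variables. These programs are specified by the Gram matrix and the stored scalars, so their size does not depend on $\calX$ or $\calY$. The constant that our proof produces is very large, and we make no claim about practical performance.

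\subsection{A matching lower bound}

Let $\calX$ and $\calY$ be finite. Consider a deterministic method that chooses $N$ potentials to evaluate and then one to output. Each choice is a function of $\mu,\nu,k,\phi^0$, the earlier potentials and the results of their evaluations. Numerical parameters of the method may be tuned to the instance. We call the method \emph{symmetric} if relabelling the points of $\calY$ in these inputs relabels the chosen potential in the same way. This class includes the Sinkhorn algorithm, \ksga, their momentum variants and \kcut.

\begin{theorem}\label{thm:lower}
Let $N\ge1$, $\varepsilon>0$ and $0<D\le1$. There is an eOT problem with $|\calX|=|\calY|=4N+6$, a finite cost, $\phi^0=0$ and $\KL(\pi^\star\|\pi^0)\le D$ with the following property. For the identity kernel $k(y,y')=\mathbf 1\{y=y'\}$, the output $\phi$ of every symmetric method that uses $N$ evaluations satisfies
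\[
\calL_k(\rho(\phi);\nu)\ge\frac{D}{2^{13}(2N+3)^3}.
\]
\end{theorem}

We prove this in Appendix~\ref{app:lower}, by adapting the chain construction for first-order lower bounds \citep[Chap.~2]{nesterov18}. Since the kernel can be rescaled, the best worst-case guarantee of a symmetric method is of order exactly $c_kD/N^3$ for $D\le1$. The theorem does not cover randomised methods or methods that use the labels.

\section{Extensions}\label{sec:ext}

We now weaken the assumption on the kernel, and then strengthen the assumption on the problem. The proofs are in Appendix~\ref{app:ext}.

\subsection{Unbounded kernels}\label{sec:unbounded}

Let $\kappa(y)=\sqrt{k(y,y)}$, so that $\mk(\chi)$ is defined whenever $\kappa$ is $|\chi|$-integrable. For $K>0$ and $E=\{\kappa>K\}$, the kernel
\[
k_K(y,y')=k(y,y')\mathbf 1_{E^c}(y)\mathbf 1_{E^c}(y')+K^2\mathbf 1_E(y)\mathbf 1_E(y')
\]
is positive definite and bounded by $K^2$. We run our method with $k_K$, and then lower the potential on $E$.

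\begin{theorem}\label{thm:unbounded}
Suppose that $D=\KL(\pi^\star\|\pi^0)<\infty$ and $\|\kappa\|_{L^q(\nu)}\le M$ for some $1<q<\infty$ and $M>0$. Let $\phi^N$ be the potential of Theorem~\ref{thm:main} for the kernel $k_K$ with $K=2MN^{3/(2q)}$. Then for all sufficiently large $s$,
\[
\calL_k\big(\rho(\phi^N-s\kappa\mathbf 1_E);\nu\big)\le\frac{C\cdot M^2(1+D)^2}{N^{3(1-1/q)}} .
\]
The bound also holds for $s=\infty$, that is, when $\phi^N$ is set to $-\infty$ on $E$.
\end{theorem}

For finite $s$ the joint distribution lies in $\calQ$. The moment condition involves only $\nu$, and the exponent is better than the one in \eqref{eq:sj} as soon as $q>3/2$.

\subsection{Bounded potentials}

Since Theorem~\ref{thm:main} depends on the initialisation only through its gap, it can be combined with a warm start. A variant of $\mathsf{phase}$ reaches, on general spaces, the gap $B^2/N^2$ that \citet{alow17} obtained on finite ones. This leads to the following rate.

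\begin{theorem}\label{thm:five}
Let $k$ be bounded. Suppose that $\rho(\phi^\star)=\nu$ and $\sup|\phi^\star-\phi^0|\le B$ for some potential $\phi^\star$ and a known $B\ge1$. For every integer $N\ge B(1+\log B)$, at most $CN$ evaluations suffice to find $\phi\in\calA$ with
\[
\calL_k(\rho(\phi);\nu)\le\frac{C\cdot c_kB^2}{N^5}.
\]
\end{theorem}

For a bounded cost, the optimal potential satisfies $\phi^\star(y)=-\log\int e^{-(\phi^\star)^+(x)-c(x,y)/\varepsilon}\rmd\mu(x)$, so its oscillation is at most $2\sup|c|/\varepsilon$. With $\phi^0=0$ one may therefore take $B=\max\{1,\sup|c|/\varepsilon\}$, and the bound is polynomial in $1/\varepsilon$.

\section{Conclusion}

Combining Sinkhorn-type steps with cutting planes in $\calH_k$ improves the rate for the squared MMD of the marginal from $1/N$ to $1/N^3$, without further assumptions and without leaving $\calQ$. This exponent is optimal among symmetric methods. We do not know whether the factor $1+D$ in Theorem~\ref{thm:main} is necessary for large $D$, or whether the exponents in Theorems~\ref{thm:unbounded} and~\ref{thm:five} are sharp. It would also be useful to reach the cubic rate with small constants and cheaper updates of the centre.

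\appendix
\section{Proofs}

We use two standard facts. The first is the Donsker--Varadhan inequality, $\int f\,\rmd\pi\le\KL(\pi\|\pi')+\log\int e^f\rmd\pi'$ for $f$ bounded above. The second is the minimax theorem of \citet{sion58}: for a continuous convex--concave function on a product of convex sets, one of which is compact, the infimum and the supremum commute.

\subsection{Proofs for Section~\ref{sec:method}}\label{app:method}

\subsubsection{Proof of Lemma~\ref{lem:basic}}
\begin{proof}
Let $p_x$ be the conditional law of $y$ given $x$ under $\pi(\phi,\phi^+)$. Then
\[
(\phi+h)^+(x)-\phi^+(x)=\log\langle e^h,p_x\rangle .
\]
By Jensen's inequality and $\log t\le t-1$, this lies between $\langle h,p_x\rangle$ and $\langle e^h-1,p_x\rangle$. Integrating against $\mu$ gives \eqref{eq:basic}.

Next, the function $f(x,y)=(\phi-\phi^0)(y)-(\phi^+-(\phi^0)^+)(x)$ is bounded and has $\int e^f\rmd\pi^0=1$. Hence $J_\nu(\phi)=\int f\,\rmd\pi\le\KL(\pi\|\pi^0)$ for $\pi\in\Pi(\mu,\nu)$. Since $J_\nu(\phi^0)=0$, the last claim follows.
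\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:step}}
\begin{proof}
For any $\xi,\rho\in\calP(\calY)$, let $\zeta=(\xi+\rho)/2$ and $r=r(\xi,\rho)$. Then $\xi=(1+r)\zeta$, $\rho=(1-r)\zeta$ and $\tau=\int r^2\rmd\zeta$. In particular,
\begin{equation}\label{eq:split}
\xi-\rho=2r\,\zeta=2r\,\xi-2r^2\zeta,\qquad\int r^2\,\rmd\xi\le2\tau .
\end{equation}
Now take $\rho=\rho(\phi)$. From $e^r(1-r)\le1$ we get $(e^r-1)(1-r)\le r$. So by \eqref{eq:basic},
\[
J_\xi(\phi+r)-J_\xi(\phi)\ge\int\{r(1+r)-(e^r-1)(1-r)\}\,\rmd\zeta\ge\tau .
\]
This also shows $\tau\le\Delta_\xi(\phi)$. Finally, $\|\mk(\xi-\rho)\|_k\le2\sqrt{c_k}\int|r|\,\rmd\zeta\le2\sqrt{c_k\tau}$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:nuclear}}
\begin{proof}
Let $V:\bbR^m\to\calH_k$ have columns $v_i$. Its polar decomposition is $V=U\Gamma^{1/2}$, where $\|U\|\le1$ and $U^*V=\Gamma^{1/2}$. Let $u_i\in\calH_k$ be the columns of $U$. Then $\tr\Gamma^{1/2}=\sum_i\langle u_i,v_i\rangle_k$, and the reproducing property gives
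\[
\sum_iu_i(y)^2=\|U^*k(\cdot,y)\|_2^2\le k(y,y)\le c_k\qquad\text{for all }y .
\]
Write $r_i=r(\xi,\rho_i)$ and $\zeta_i=(\xi+\rho_i)/2$. By \eqref{eq:split} and the Cauchy--Schwarz inequality,
\begin{align*}
\tr\Gamma^{1/2}&=2\int\sum_i\omega_iu_ir_i\,\rmd\xi-2\sum_i\omega_i\int u_ir_i^2\,\rmd\zeta_i\\
&\le2\Big(\int\sum_iu_i^2\,\rmd\xi\Big)^{1/2}\Big(\sum_i\omega_i^2\int r_i^2\,\rmd\xi\Big)^{1/2}+2\sqrt{c_k}\sum_i\omega_i\tau_i .
\end{align*}
The claim follows from $\int\sum_iu_i^2\,\rmd\xi\le c_k$ and $\int r_i^2\rmd\xi\le2\tau_i$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:centre}}
\begin{proof}
Dividing $z,z_i,u$ by $\sigma$ and multiplying the $v_i$ by $\sigma$, we may assume $\sigma=1$. Orthogonal projection onto the span of the $v_i$ preserves the slacks and strictly shortens any vector outside that span. We may therefore work in this finite-dimensional space. We drop the subscript $k$.

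\emph{Existence.} For vectors $a_i$ and weights $w_i\ge0$, expansion in principal minors gives
\[
F(t):=\log\det\Big(I+\sum_ie^{t_i}w_i\,a_i\otimes a_i\Big)=\log\sum_S\det\big(\langle a_i,a_l\rangle\big)_{i,l\in S}\prod_{i\in S}w_ie^{t_i},
\]
where $S$ ranges over all sets of indices. The coefficients are non-negative, so $F$ is convex and non-decreasing in each $t_i$. Since $-2\log s_i$ is convex, $\Psi_j(\cdot,w)-\|\cdot\|^2$ is convex for each $j\le m$. Thus $\psi_j=\max_w\Psi_j(\cdot,w)$ is continuous and strictly convex on $P_j$.

Taking $w$ to be zero or a coordinate vector shows
\[
\psi_j(z)\ge\|z\|^2,\qquad \psi_j(z)\ge\log\big(1+\|v_i\|^2/s_i(z)^2\big)-1 .
\]
Here $v_i\ne0$ because $P_j\neq\emptyset$. So the sublevel sets of $\psi_j$ are compact subsets of $P_j$, and there is a unique minimiser. Call the minimum $\psi_j^\star$. For $j=0$ the minimiser is $z_1=0$, and $\psi_0^\star=0$.

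Since $w_i/s_i(u)^2\le1$, we have $\psi_m^\star\le\psi_m(u)\le\|u\|^2+\log\det(I+\Gamma)$. It remains to prove that $\psi_{j+1}^\star\ge\psi_j^\star+1/8$ for $0\le j<m$.

\emph{Optimality conditions.} Let $z=z_{j+1}$. The function $\Psi_j$ is concave in $w$. Choose $w\in[0,1]^j$ to maximise the upper semicontinuous function $\inf_{P_j}\Psi_j(\cdot,w)$. By the minimax theorem, $(z,w)$ is a saddle point with value $\psi_j^\star$. Put
\[
a_i=\frac{v_i}{s_i(z)},\qquad A=I+\sum_{i\le j}w_i\,a_i\otimes a_i,\qquad q_i=\langle a_i,A^{-1}a_i\rangle .
\]
The derivative of $\Psi_j$ in $w_i$ is $q_i-1$. If $w_i=1$, then $A\succeq I+a_i\otimes a_i$ and so $q_i<1$, which contradicts maximality. Hence $w_i<1$. It follows that $q_i\le1$ and $w_iq_i=w_i$. Stationarity in $z$ then reads $z=\sum_iw_ia_i$.

\emph{The cost of moving the centre.} Let $z'$ be the centre of the first $j+1$ cuts, and put
\[
h=z'-z,\qquad\gamma_i=\langle a_i,h\rangle,\qquad\beta^2=\langle h,Ah\rangle=\|h\|^2+\sum_iw_i\gamma_i^2 .
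\]
Then $s_i(z')/s_i(z)=1+\gamma_i>0$ and $|\gamma_i|\le\sqrt{q_i}\,\beta\le\beta$. Also $\beta>0$, because $s_{j+1}(z')=\langle v_{j+1},h\rangle>0$. Apply the convexity of $F$ between $0$ and the point with $t_i=-2\log(1+\gamma_i)$. Since $\partial_iF(0)=w_iq_i=w_i$,
\begin{align*}
\Psi_j(z',w)-\psi_j^\star&\ge\|h\|^2+2\langle z,h\rangle-2\sum_iw_i\log(1+\gamma_i)\\
&=\|h\|^2+\sum_iw_i\gamma_i^2\int_0^1\frac{2t\,\rmd t}{1+t\gamma_i}\\
&\ge\beta^2\int_0^1\frac{2t\,\rmd t}{1+t\beta}=2\{\beta-\log(1+\beta)\}\ge0 .
\end{align*}
If $\beta\ge2/5$, the last expression exceeds $1/8$. We are then done, since $\psi_{j+1}^\star\ge\Psi_{j+1}(z',(w,0))=\Psi_j(z',w)$.

If $\beta<2/5$, let $a=v_{j+1}/s_{j+1}(z')$ and $A'=I+\sum_{i\le j}w_i(1+\gamma_i)^{-2}a_i\otimes a_i$. We have $\langle a,h\rangle=1$ and $\langle h,A'h\rangle\le\beta^2/(1-\beta)^2\le4/9$. By the Cauchy--Schwarz inequality, $\langle a,A'^{-1}a\rangle\ge9/4$. Therefore
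\[
\psi_{j+1}^\star\ge\Psi_{j+1}(z',(w,1))=\Psi_j(z',w)+\log\big(1+\langle a,A'^{-1}a\rangle\big)-1\ge\psi_j^\star+\log\tfrac{13}4-1,
\]
and $\log\frac{13}4-1>\frac18$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:phase}}
\begin{proof}
All potentials that arise lie in $\calA$, because $r$ and the elements of $\calH_k$ are bounded. By Lemma~\ref{lem:step}, $J(\overline\phi)\ge L$ throughout. Also $L\le G/4$.

\emph{Each cut is deep.} At a cut, consider the affine function
\[
\ell(\cdot)=J(\widehat\phi)+\langle\,\cdot-\widehat\phi,\xi-\rho\rangle .
\]
By \eqref{eq:basic}, $\ell\ge J$ on $\calA$. Since there was no ascent,
\[
L+\frac G{4T}-\tau>J(\widehat\phi)=\ell(\widehat\phi)\ge\Big(1-\frac1T\Big)L+\frac1T\,\ell(\phi+z).
\]
Multiplying by $T$ and using $L\le G/4$, we get
\begin{equation}\label{eq:deep}
\ell(\phi+z)<G/2-T\tau .
\end{equation}
Let $\ell_i$ be the affine function of the $i$-th cut. For $u\in\calH_k$ we have $\ell_i(\phi+u)=b_i+\langle g_i,u\rangle_k$.

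Suppose that no $\theta$ satisfies \eqref{eq:test} after the $m$-th cut. The left side of \eqref{eq:test} equals $\max_{\|u\|_k\le R}\sum_i\theta_i\ell_i(\phi+u)$, and its minimum over $\theta$ exceeds $3G/4$. By the minimax theorem, there is $u$ with $\|u\|_k\le R$ and $\ell_i(\phi+u)>3G/4$ for all $i\le m$. Subtracting \eqref{eq:deep} gives $\langle g_i,u-z_i\rangle_k>G/4+T\tau_i$, that is, $s_i(u)>1$. By Lemma~\ref{lem:centre}, the next centre exists and
\begin{equation}\label{eq:count}
\frac m8\le\frac{R^2}{\sigma^2}+\log\det(I+\sigma^2\Gamma)=\frac T{16}+\log\det(I+\sigma^2\Gamma).
\end{equation}

\emph{There are at most $T$ cuts.} Suppose that the routine does not return at the $T$-th cut, so that \eqref{eq:count} holds with $m=T$. The weights $\omega_i=(G/4+T\tau_i)^{-1}$ satisfy $\omega_i\tau_i\le1/T$. They also satisfy $\omega_i^2\tau_i\le1/(GT)$, because $(G/4+T\tau_i)^2\ge GT\tau_i$. Lemmas~\ref{lem:nuclear} and~\ref{lem:step} now give
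\[
\tr\Gamma^{1/2}\le2\sqrt{c_k}\big(\sqrt{2/G}+1\big)\le\sqrt{\frac{12c_k(1+G)}G},\qquad
\tr\Gamma\le4c_k\sum_i\omega_i^2\tau_i\le\frac{4c_k}G .
\]
Apply $\log(1+t)\le\min\{\sqrt t,t\}$ to the eigenvalues of $\sigma^2\Gamma$ in \eqref{eq:count}. This yields
\[
T/16\le\min\{\sigma\tr\Gamma^{1/2},\ \sigma^2\tr\Gamma\}.
\]
Substituting $\sigma=4G/(\delta\sqrt T)$, we obtain both
\[
T^3\le49152\cdot\frac{c_kG(1+G)}{\delta^2}\qquad\text{and}\qquad T^2\le1024\cdot\frac{c_kG}{\delta^2}.
\]
Since $49152<37^3$ and $1024<37^2$, this contradicts $T\ge37\Lambda(G,\delta)$. So the routine returns no later than its $T$-th ascent or its $T$-th cut. It makes at most $2T-1$ evaluations in the loop, and one before it.

\emph{The output.} If the routine returns at an ascent, then $\xi'=\xi$ and $J(\phi')\ge G/4$. So $\Delta_\xi(\phi')\le\Delta_\xi(\phi)-G/4$, which proves the claims in this case.

Suppose that it returns at a cut, so $\phi'=\phi$ and $\xi'=\sum_i\theta_i\rho_i$. We have $b_i=\ell_i(\phi)\ge J(\phi)=0$. Thus \eqref{eq:test} gives
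\[
\MMD_k(\xi',\xi)=\Big\|\sum_i\theta_ig_i\Big\|_k\le\frac{3G}{4R}\le\delta .
\]
For every bounded $h$, we have $J(\phi+h)\le\ell_i(\phi+h)=b_i+\langle h,\xi-\rho_i\rangle$. Averaging with the weights $\theta_i$,
\[
J_{\xi'}(\phi+h)-J_{\xi'}(\phi)=J(\phi+h)-\langle h,\xi-\xi'\rangle\le\sum_i\theta_ib_i\le\frac{3G}4 .
\]
Hence $\Delta_{\xi'}(\phi)\le3G/4$.
\end{proof}

\subsection{Proofs for Section~\ref{sec:rates}}

\subsubsection{Proof of Theorem~\ref{thm:main}}\label{app:main}
\begin{proof}
Let $\Delta=\Delta_\nu(\phi^0)$. By Lemma~\ref{lem:basic}, $\Delta\le D$, so it is enough to prove the bound with $\Delta$. We may assume $d_0>0$.

\emph{A round succeeds if $G\ge\Delta$.} Suppose that the round performs $n$ phases and ends at $(\phi,\xi)$. By Proposition~\ref{prop:phase} and induction, $\Delta_\xi(\phi)\le G_n\le\delta^2/(16c_k)$ and $\MMD_k(\xi,\nu)\le\sum_j\delta_j\le\delta/2$. Lemma~\ref{lem:step} gives $\MMD_k(\rho(\phi),\xi)\le\delta/2$. Hence $\MMD_k(\rho(\phi),\nu)\le\delta$.

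\emph{The cost of a round.} This part does not assume $G\ge\Delta$. Each phase that is performed has $c_kG_j/\delta_j^2\ge100$. So $\Lambda(G_j,\delta_j)\ge1$, and the phase uses at most $76\Lambda(G_j,\delta_j)$ evaluations. With $\lambda=\frac34(\frac{20}{19})^2<1$, we have $G_j/\delta_j^2=1600\lambda^jG/\delta^2$ and $1+G_j\le1+G$. Therefore
\[
\Lambda(G_j,\delta_j)\le40\lambda^{j/3}\Lambda(G,\delta).
\]
Summing over $j$, a round uses at most $C_1\Lambda(G,\delta)$ evaluations, where $C_1=3040/(1-\lambda^{1/3})$.

\emph{The sequence of rounds.} Initially $G=d_0^2/(4c_k)\le\Delta$ by Lemma~\ref{lem:step}. As $G$ is doubled only when $G<\Delta$, we always have $G\le2\Delta$. Initially $c_kG/\delta^2=1$, so $\Lambda(G,\delta)=1$. Doubling $G$ or halving $\delta$ multiplies $\Lambda(G,\delta)$ by at least $2^{1/3}$. The total number of evaluations up to the end of a round with parameters $(G,\delta)$, including all acceptance tests, is thus at most $C_2\Lambda(G,\delta)$ for a universal $C_2\ge1$.

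After $N$ evaluations, let $(G,\delta)$ be the parameters of the first round whose acceptance test has not yet been made. Then $N\le C_2\Lambda(2\Delta,\delta)$, which means
\[
\delta^2\le c_k\cdot\min\Big\{\frac{C_2^3\cdot2\Delta(1+2\Delta)}{N^3},\ \frac{C_2^2\cdot2\Delta}{N^2}\Big\}.
\]
The last accepted potential satisfies $\MMD_k(\rho(\phi^N),\nu)\le2\delta$. So $\calL_k(\pi^N_\calY;\nu)\le2\delta^2$, and the theorem holds with $C=8C_2^3$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
\begin{proof}
Let $n=4N+6$, identify $\calX$ and $\calY$ with the cycle $\mathbb Z/n\mathbb Z$, and put $a=\sqrt D/(8n)$ and $b=ae^{-n}/4\le1/20$. Define
\[
\mu(i)=\frac1n,\qquad\nu(j)=\frac{1-a}n+a\mathbf 1\{j=0\},\qquad Q(i,j)=\frac{1-b}2\mathbf 1\{j\in\{i,i+1\}\}+\frac bn .
\]
The matrix $Q$ is positive and doubly stochastic. With $c(i,j)=-\varepsilon\log(Q(i,j)/\nu(j))$ and $\phi^0=0$, we have $\pi^0=Q/n$, and the objective in \eqref{eq:eot} is $\varepsilon\KL(\pi\|\pi^0)$. For a potential $\phi$, the conditional laws and the marginal are
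\begin{equation}\label{eq:rows}
p_i(j)=\frac{Q(i,j)e^{\phi(j)}}{Z_i},\qquad Z_i=\sum_lQ(i,l)e^{\phi(l)},\qquad\rho(\phi)=\frac1n\sum_ip_i .
\end{equation}

\emph{The initial divergence.} For $0\le i<n$, let $f_i=ia/n-a/2$. Starting from $\pi^0$, subtract $f_i$ from entry $(i,i)$ and add it to entry $(i,i+1)$. These entries of $\pi^0$ are at least $1/(4n)$, and $|f_i|\le a/2$, so the result $\pi$ is positive. Its row sums are $1/n$, and its $j$-th column sum is $1/n-f_j+f_{j-1}=\nu(j)$. Bounding the KL divergence by the $\chi^2$ divergence,
\[
\KL(\pi^\star\|\pi^0)\le\KL(\pi\|\pi^0)\le2n\cdot\frac{a^2}4\cdot4n\le D .
\]

\emph{Information spreads by one point per evaluation.} Let $U_t$ be the set of points at cyclic distance at least $t$ from $0$. Suppose that $\phi$ is constant on $U_t$. For $j\in U_{t+1}$, the points $j-1,j,j+1$ lie in $U_t$, so $\phi(j)$, $Z_{j-1}$ and $Z_j$ do not depend on $j$. By \eqref{eq:rows}, $\rho(\phi)$ is then constant on $U_{t+1}$.

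We claim that the $t$-th potential chosen by a symmetric method is constant on $U_t$. If this holds for the earlier potentials, then they, their marginals, $\nu$, $k$ and $\phi^0$ are unchanged by any permutation of $U_t$. The remaining inputs are indexed by $\calX$ and are not affected by relabelling $\calY$. By symmetry the $t$-th potential is unchanged too, which proves the claim by induction. In particular, the output $\phi$ is constant on $U_{N+1}$.

\emph{An accurate output has bounded oscillation.} Write $\rho=\rho(\phi)$, and suppose for a contradiction that
\begin{equation}\label{eq:contra}
\|\rho-\nu\|_2^2<\frac{a^2}{8n}.
\end{equation}
Then $\|\rho-\nu\|_1<a$, so every $S\subseteq\calY$ satisfies $\rho(S)-|S|/n<2a\le1/(4n)$.

Suppose that $|\phi(i)-\phi(i+1)|\ge2$ for some $i$, and let $S=\{j:\phi(j)\ge\max\{\phi(i),\phi(i+1)\}\}$. As $S$ is a superlevel set of $\phi$, we have $p_l(S)\ge Q(l,S)$ for every row $l$. For row $i$,
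\[
\frac{p_i(S^c)}{p_i(S)}\le e^{-2}+\frac{2b}{1-b}\le\frac14,
\qquad\text{so}\qquad p_i(S)-Q(i,S)\ge\frac45-\frac{1+b}2>\frac14 .
\]
Averaging over the rows gives $\rho(S)-|S|/n>1/(4n)$, which is impossible. Hence neighbouring values of $\phi$ differ by less than $2$, and $\max\phi-\min\phi\le n$.

\emph{Distant points keep too much mass.} For $j\in U_{N+2}$, we have $\phi(j-1)=\phi(j)=\phi(j+1)$. Thus $Z_{j-1}$ and $Z_j$ are at most $e^{\phi(j)}(1-b+be^n)$. Keeping only these two rows in \eqref{eq:rows},
\[
\rho(j)\ge\frac1n\cdot\frac{1-b}{1-b+be^n}\ge\frac{1-2be^n}n=\nu(j)+\frac a{2n}.
\]
There are $n-(2N+3)=n/2$ such points, which contradicts \eqref{eq:contra}. Therefore
\[
\calL_k(\rho;\nu)=\frac12\|\rho-\nu\|_2^2\ge\frac{a^2}{16n}=\frac D{2^{13}(2N+3)^3}.\qedhere
\]
\end{proof}

\subsection{Proofs for Section~\ref{sec:ext}}\label{app:ext}

\subsubsection{Proof of Theorem~\ref{thm:unbounded}}
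\begin{proof}
Write $\rho=\rho(\phi^N)$, and let $p_x$ be the conditional laws of $\pi^N$. The moment condition gives $\nu(E)\le2^{-q}<1$ and
\[
I:=\int_E\kappa\,\rmd\nu\le M^qK^{1-q}\le MN^{-\frac32(1-1/q)} .
\]
Since $p_x$ is equivalent to $\nu$, we have $p_x(E^c)>0$. By the definition of $k_K$ and Theorem~\ref{thm:main},
\[
\alpha^2:=\MMD_{k_K}(\rho,\nu)^2=\big\|\mk\big((\rho-\nu)|_{E^c}\big)\big\|_k^2+K^2(\rho(E)-\nu(E))^2\le\frac{CK^2D(1+D)}{N^3}.
\]

First take $s=\infty$. This conditions each $p_x$ on $E^c$. If $\widetilde\rho$ is the resulting marginal, then $\widetilde\rho-\rho|_{E^c}$ is a non-negative measure on $E^c$ with mass $\rho(E)$. Using $\kappa\le K$ on $E^c$ and $K\nu(E)\le I$,
\[
\MMD_k(\widetilde\rho,\nu)\le\big\|\mk\big((\rho-\nu)|_{E^c}\big)\big\|_k+K\rho(E)+I\le\sqrt2\,\alpha+2I .
\]
Substituting the value of $K$ proves the bound for $s=\infty$.

For finite $s$, let $f=\kappa\mathbf 1_E$, $p_x^s\propto e^{-sf}p_x$ and $\rho^s=\int p_x^s\,\rmd\mu(x)$. After doubling the constant, it is enough to show that $\MMD_k(\rho^s,\widetilde\rho)\to0$ as $s\to\infty$. By dominated convergence, $\rho^s\to\widetilde\rho$ in total variation. As $\kappa\le K$ on $E^c$, it remains to show that $\langle f,\rho^s\rangle\to0$.

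For $s>0$, the derivative of $\langle f,p_x^s\rangle$ in $s$ is minus a variance, so this quantity is non-increasing. It is also at most $1/(s\,p_x(E^c))$, so it tends to zero. Let $\pi_x^\star$ be the conditional laws of $\pi^\star$. By $\KL(p_x^1\|p_x)\ge0$ and the Donsker--Varadhan inequality,
\[
\langle f,p_x^1\rangle\le-\log\langle e^{-f},p_x\rangle\le\langle f,\pi_x^\star\rangle+\KL(\pi_x^\star\|p_x).
\]
The $\mu$-integral of the right side is $I+\KL(\pi^\star\|\pi^N)$. This is finite, because $\log(\rmd\pi^N/\rmd\pi^0)$ is bounded. Dominated convergence completes the proof.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:five}}
\begin{proof}
Let $u=\phi^\star-\phi^0$. By \eqref{eq:basic}, $\phi^\star$ maximises $J_\nu$ over $\calA$, and $\Delta_\nu(\phi^0)\le2B$.

Given $\phi$ with $\Delta_\nu(\phi)\le G$, run $\mathsf{phase}$ with $\xi=\nu$ and the following changes. Take $T=\lceil8B(1+G^{-1/2})\rceil$, and use $\phi^0+z$ in place of $\phi+z$ in step 1. Replace step 3 by the update $z\leftarrow z+Tr/4$, followed by pointwise clipping to $[-B,B]$, and return $\phi$ at the $T$-th such update. This takes at most $2T$ evaluations. We claim that the output has gap at most $3G/4$.

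The claim is clear if the routine ends with $T$ ascents, or if $\Delta_\nu(\phi)\le3G/4$. So suppose that $\Delta_\nu(\phi)>3G/4$; we show that $T$ updates of $z$ cannot occur. At each of them, the derivation of \eqref{eq:deep} gives $\ell(\phi^0+z)<G/2-T\tau$, whereas $\ell(\phi^\star)\ge J(\phi^\star)>3G/4$. Hence $\langle u-z,\nu-\rho\rangle>G/4+T\tau$. By \eqref{eq:split}, $|u-z|\le2B$ and $T\ge8B$,
\[
2\langle u-z,r\rangle_{L^2(\nu)}\ge\frac G4+(T-4B)\tau\ge\frac G4+\frac T4\|r\|_{L^2(\nu)}^2 .
\]
Expanding the square, we get
\[
\|z+Tr/4-u\|_{L^2(\nu)}^2\le\|z-u\|_{L^2(\nu)}^2-TG/16 ,
\]
and clipping does not increase the distance to $u$. So $T$ updates would reduce the squared distance by at least $T^2G/16\ge4B^2$. This is impossible, as it starts at no more than $B^2$. The claim follows.

Starting from $\phi^0$, apply this routine with $G=2B(3/4)^j$ for $j=0,1,\dots$, as long as $G>B^2/N^2$. There are $O(1+\log B+\log(N/B))$ calls, and their values of $BG^{-1/2}$ form a geometric sequence bounded by $N$. The total number of evaluations is
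\[
O\big(B(1+\log B)+B\log(N/B)+N\big)=O(N).
\]
The resulting potential has gap at most $B^2/N^2\le1$. Using it as the initial potential changes neither $\calA$ nor $\Delta_\nu$. By the last statement of Theorem~\ref{thm:main}, $N$ further evaluations of \kcut\ give $\calL_k\le2Cc_kB^2/N^5$.
\end{proof}

\end{document}
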